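\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mainresult}[theorem]{Main Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\clip}{clip}

\title{Approximation of Translation-Invariant Smoothness Spaces\\ by Deep Rectifier Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

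\begin{document}
\maketitle

\begin{abstract}
We determine the possible approximation exponents of deep ReLU networks on a translation-invariant function space in terms of two invariants: the decay exponent $\mu$ of the continuous nonlinear widths of its unit ball in $L^2$, and its type $\tau\in(0,2]$. The only regularity assumed is a modulus of continuity that decays faster than every power of the logarithm. Errors are measured in $L^p$, $2\le p\le\infty$, on a bounded open set, and the magnitude of the weights is unrestricted. Suppose that $\mu>1/\tau-1/p$, which for Besov spaces means lying above the critical embedding line. Then the exponent attained with $n$ weights and depth $n^\theta$, $0<\theta\le1$, lies between $(1+\theta)(\mu-1/\tau+1/2)$ and $(1+\theta)\mu$, and every value in this interval occurs. For spaces of type $2$ the interval is a point. Networks of unrestricted depth reach the width exponent in $L^2$ on all such normed spaces with a given $\mu>0$ if and only if $\mu\ge1$. The results for unrestricted depth also hold for rectified power units.
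\end{abstract}

\section{Introduction}\label{sec:intro}
A basic argument in favor of deep neural networks is that one approximation tool can replace many specialized ones. The evidence for this consists of rate theorems for particular function spaces. Each proof starts from a classical method adapted to the space, such as splines, wavelets or sparse grids, and emulates it by a network.

This leaves open whether networks are optimal for smoothness classes as such, or only for those whose optimal method happens to be easy to emulate. We study this question without assuming that any such method is known.

\subsection*{Contribution}
Our starting point is the work of Ali and Nouy \cite{AN}. They approximate the Besov space $B^\alpha_\tau(L^\tau)$ in $L^p$, on and above the critical embedding line $\alpha/d=1/\tau-1/p$, with every exponent below $\alpha/d$, using ReLU networks of logarithmic depth. Their benchmark is the \emph{continuous nonlinear width} \cite{DHM}, that is, the smallest error of a method whose $n$ parameters depend continuously on the target. Their proof emulates wavelet expansions. Transference results for other affine systems and for Gabor systems are given in \cite{BGKP,EPGB}.

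Very deep networks with discontinuous parameter selection can exceed this benchmark. The exponent $2\alpha/d$ was obtained for H\"older classes in \cite{Yar,YZ,LSYZ}, where the exact order for bounded weights is now known \cite{Nag}. It was extended to Sobolev and Besov spaces strictly above the critical line in \cite{Siegel,Yang}. Analogous results hold for anisotropic and mixed smoothness \cite{YF} and for spaces generated by lattice shifts of one function \cite{YLW}. These results rest on local expansions on grids.

We replace the Besov space by an arbitrary translation-invariant space of minimal regularity. The width exponent $\mu$ takes the role of $\alpha/d$, and the type of the space takes the role of the integrability $\tau$. With this reading, the critical line remains the threshold for approximation in $L^p$, $p\ge2$. Above it we find the exact range of possible network exponents, for every polynomial depth budget. To our knowledge, no earlier result derives network rates from the widths of a general smoothness space.

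The answer has a positive and a negative side. For spaces of type $2$ above the line, deep networks always double the width exponent. For normed spaces they always reach it once $\mu\ge1$ (in $L^\infty$, once $\mu>1$). On the other hand, for every $0<\mu<\infty$ there is a normed space on which networks of logarithmic depth miss the exponent $\mu$. So the optimality found in \cite{AN} extends to general spaces only with the help of large depth.

The direct estimate has three steps. A topological argument bounds the linear widths of the space by its continuous widths. Translation invariance then forces each function, after localization, to have summable powers of its Fourier coefficients. Finally, a network evaluates random samples of the Fourier series and thresholds the computed values. The thresholding is what carries the estimate up to the critical line.

\subsection*{Outline}
Sections~\ref{sec:nn} and~\ref{sec:app} fix the framework, and Section~\ref{sec:main} states the main result. Section~\ref{sec:prelim} collects facts about networks. Section~\ref{sec:spaces} contains the first two steps above, which do not involve networks. In Section~\ref{sec:optimal} we prove the rates (Theorem~\ref{thm:rates}) and their sharpness (Theorem~\ref{thm:sharp}).

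\subsection*{Notation and Terminology}
Throughout, $\Omega\subset\R^d$ is a nonempty bounded open set. Nothing is assumed about its boundary. We write $A\lesssim B$ if $A\le CB$ with a constant independent of the target function and of the size parameters, and $A\sim B$ if also $B\lesssim A$. On the torus $\T^d=\R^d/\Z^d$ we put $e_k(x):=e^{2\pi\ii k\cdot x}$ and denote Fourier coefficients by $\hat g(k)$.

\begin{definition}[Smoothness Space]\label{def:space}
A \emph{smoothness space} is a quasi-normed space $Y$ of real functions in $L^2_{\rm loc}(\R^d)$ whose unit ball $K$ has the following properties.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $K$ is bounded in $L^2(\Omega)$.
\item\label{S2} If $f\in K$ and $h\in\R^d$, then $f(\cdot+h)\in K$.
\item\label{S3} For every $A>0$ there is $C_A$ such that
\[
\norm{f(\cdot+h)-f}_{L^1(\Omega)}\le C_A\,\big|\log|h|\big|^{-A},\qquad f\in K,\quad 0<|h|\le\tfrac12 .
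\]
\end{enumerate}
\end{definition}

Periodic spaces are included. Condition \ref{S3} follows from Besov regularity in $L^1$ of any positive order. By \ref{S2}, the bounds in \ref{S1} and \ref{S3} extend to every bounded set.

\begin{definition}[Type]\label{def:type}
Let $0<\tau\le2$. We say that $Y$ has \emph{type} $\tau$ if there is $C_Y$ such that, for all $f_1,\dots,f_n\in Y$,
\begin{enumerate}[label=(\roman*)]
\item in case $\tau\le1$: $\norm{\sum_if_i}_Y\le C_Y\big(\sum_i\norm{f_i}_Y^\tau\big)^{1/\tau}$;
\item in case $\tau>1$: $Y$ is normed and $\mathbb E\norm{\sum_i\epsilon_if_i}_Y\le C_Y\big(\sum_i\norm{f_i}_Y^\tau\big)^{1/\tau}$, with independent uniform signs $\epsilon_i$.
\end{enumerate}
\end{definition}

Every quasi-normed space has some type, and each type implies all smaller ones. Normed spaces have type $1$, Hilbert spaces have type $2$, and $B^\alpha_\tau(L^\tau)$ has type $\min\{\tau,2\}$ for $\tau<\infty$.

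\subsection{Neural Networks}\label{sec:nn}
We use the model of \cite{GKNV,AN}. A network of depth $L$ is a composition
\[
\Phi=T_L\circ\boldsymbol\sigma_{L-1}\circ T_{L-1}\circ\dots\circ\boldsymbol\sigma_1\circ T_1:\R^d\to\R
\]
of affine maps $T_l$ and componentwise activations $\boldsymbol\sigma_l$. Each component of $\boldsymbol\sigma_l$ is the identity or $\rho_r(t):=\max\{0,t\}^r$, where $r\in\N$ is fixed. The \emph{weights} are the nonzero entries of the matrices of the $T_l$. We speak of ReLU networks if $r=1$, writing $\rho:=\rho_1$, and of RePU networks in general. For $0<\theta\le1$ let
\[
\Sigma_n^\theta:=\{\text{ReLU networks with at most $n$ weights and depth at most }n^\theta\}.
\]
For $\theta=1$ the depth is in effect unrestricted, since a network with more layers than weights is constant.

\subsection{Approximation Classes}\label{sec:app}
Let $E(f,\Sigma)_X:=\inf_{\Phi\in\Sigma}\norm{f-\Phi}_X$ and $E(K,\Sigma)_X:=\sup_{f\in K}E(f,\Sigma)_X$. The approximation class $A^\gamma_\infty(X,\Sigma^\theta)$ consists of the $f\in X$ with $\norm f_X+\sup_nn^\gamma E(f,\Sigma_n^\theta)_X<\infty$.

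The Kolmogorov width and the continuous nonlinear width of $K$ are
\[
d_n(K)_X:=\inf_{\dim V\le n}E(K,V)_X,\qquad
\delta_n(K)_X:=\inf_{a,\mathcal M}\ \sup_{f\in K}\norm{f-\mathcal M(a(f))}_X .
\]
Here $V$ runs over linear subspaces of $X$, and $a:K\to\R^n$ and $\mathcal M:\R^n\to X$ over continuous maps.\footnote{We give $K$ the topology of $Y$. The theorems below, with the same proofs, also hold if $a$ is required to be continuous in $L^2(\Omega)$.} The entropy number $\varepsilon_n(K)_X$ is the infimum of the radii for which $2^n$ balls cover $K$. For a bounded sequence $(a_n)$ put $\ex(a_n):=\sup\{\gamma\ge0:\sup_nn^\gamma a_n<\infty\}$, and define
\[
\kappa:=\ex\big(d_n(K)_{L^2(\Omega)}\big),\qquad
\mu:=\ex\big(\delta_n(K)_{L^2(\Omega)}\big),\qquad
\nu_p^\theta:=\ex\big(E(K,\Sigma_n^\theta)_{L^p(\Omega)}\big).
\]
Thus $\nu_p^\theta$ is the supremum of the $\gamma$ for which $Y\hookrightarrow A^\gamma_\infty(L^p(\Omega),\Sigma^\theta)$. For $p\ge2$ we have $\delta_n(K)_{L^2(\Omega)}\lesssim\delta_n(K)_{L^p(\Omega)}$, so no continuous method has an exponent above $\mu$ in $L^p(\Omega)$.

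\subsection{Main Result}\label{sec:main}

\begin{mainresult}\label{main}
Let $2\le p\le\infty$, $0<\theta\le1$ and $0<\tau\le2$. If $Y$ is a smoothness space of type $\tau$ with
\begin{equation}\label{eq:line}
\mu>\frac1\tau-\frac1p,
\end{equation}
then $Y\hookrightarrow L^p(\Omega)$ and
\begin{equation}\label{eq:main}
(1+\theta)\Big(\mu-\frac1\tau+\frac12\Big)\ \le\ \nu_p^\theta\ \le\ (1+\theta)\,\mu .
\end{equation}
Conversely, for every finite $\mu$ satisfying \eqref{eq:line}, every number in the interval \eqref{eq:main} equals $\nu_p^\theta$ for some smoothness space of type $\tau$ with width exponent $\mu$. For $\theta=1$, both statements also hold for RePU networks of any fixed power.
\end{mainresult}

Table~\ref{tab:result} places this among the known results.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Smoothness class & Depth & Exponent in $L^p$ & Reference\\
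\midrule
Besov, on or above the line & logarithmic & at least $\alpha/d$ & \cite{AN}\\
Sobolev, Besov, above the line & unrestricted & $2\alpha/d$ & \cite{Siegel,Yang}\\
Mixed smoothness $s$, above the line & unrestricted & $2s$ & \cite{YF}\\
Any smoothness space of type $2$ & $n^\theta$ & $(1+\theta)\mu$ & this work\\
Any smoothness space of type $\tau$ & $n^\theta$ & the interval \eqref{eq:main} & this work\\
\bottomrule
\end{tabular}
\caption{Approximation exponents of ReLU networks with $n$ weights. The last two rows assume $2\le p\le\infty$ and \eqref{eq:line}.}
\label{tab:result}
\end{table}

The fourth row covers, for instance, the reproducing kernel Hilbert space of every H\"older continuous stationary kernel. If the eigenvalues of the kernel on $\Omega$ are $n^{-2s+o(1)}$, then $\nu_p^1=2s$ for $2\le p<\infty$, and also for $p=\infty$ if $s>1/2$. Indeed, the Kolmogorov widths are the square roots of the eigenvalues, and $\kappa=\mu$ for type $2$ by Proposition~\ref{prop:type}. The shape of the spectral measure plays no role.

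The question of optimality in the sense of \cite{AN} has the following answer.

\begin{corollary}[Optimality]\label{cor:opt}
Let $0<\mu<\infty$, $0<\tau\le2$ and $0<\theta\le1$. The inequality $\nu_2^\theta\ge\mu$ holds for every smoothness space of type $\tau$ with width exponent $\mu$ if and only if
\[
\theta\mu\ge(1+\theta)\Big(\frac1\tau-\frac12\Big).
\]
In that case $\nu_p^\theta\ge\mu$ for all $p\ge2$ satisfying \eqref{eq:line}.
\end{corollary}

For normed spaces and unrestricted depth, the condition reads $\mu\ge1$. For $\tau<2$ it fails once $\theta$ is small, whatever the value of $\mu$.

Our statements concern exponents, and so ignore factors $n^{o(1)}$. The networks have large weights that depend discontinuously on the target. For $p<2$ the lower bound in \eqref{eq:main} is inherited from $p=2$, but we do not determine the range of exponents there.

\section{Preliminaries on Rectifier Network Approximation}\label{sec:prelim}
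Dilating and shifting the variable changes neither the hypotheses nor the exponents. From now on we therefore assume $\Omega\subset[\frac14,\frac34]^d$.

We use the elementary calculus of networks \cite{GKNV}. Under composition, depths and numbers of weights add. Networks can be run in parallel, and carrying a number through a layer costs one weight. Each of the following is computed by a ReLU network of bounded size:
\begin{itemize}
\item the map $\clip_{[0,1]}(t)=\rho(t)-\rho(t-1)$;
\item the median of $2d+1$ numbers, which is a maximum of minima;
\item the product of $b\in\{0,1\}$ and $t\in[-M,M]$, through
\begin{equation}\label{eq:gate}
bt=\rho(t+Mb-M)-\rho(-t+Mb-M).
\end{equation}
\end{itemize}
We also need the standard extraction of binary digits \cite{BMM}.

\begin{lemma}[Digits]\label{lem:digits}
Let $D\in\N$ and $0<\eta<1$. Put $t_0:=t$ and
\[
b_l:=\clip_{[0,1]}\big(2^D\eta^{-1}(t_{l-1}-\tfrac12)\big),\qquad t_l:=2t_{l-1}-b_l,\qquad 1\le l\le D.
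\]
Each step takes $O(1)$ weights and layers. If $t\in[0,1)$ and the fractional part $u$ of $2^Dt$ is at least $\eta$, then $b_1,\dots,b_D$ are the first binary digits of $t$, and $t_D=u$.
\end{lemma}

\begin{proof}
By induction, $t_{l-1}$ is the fractional part of $2^{l-1}t$. If the $l$-th digit is $0$, then $t_{l-1}<1/2$ and $b_l=0$. If it is $1$, then $t_{l-1}-1/2\ge2^{-D}u$ and $b_l=1$.
\end{proof}

Direct estimates for ReLU networks transfer to RePU networks. The $(r-1)$-th difference of $\rho_r$ with step $h$, divided by $r!\,h^{r-1}$, equals
\[
\int_{[0,1]^{r-1}}\rho\big(t+h(u_1+\dots+u_{r-1})\big)\,du ,
\]
which tends to $\rho(t)$ uniformly as $h\to0$. Hence a ReLU network with $n$ weights is a uniform limit of RePU networks with $r^2n$ weights.

Bounds in the other direction rely on the following known results.

\begin{theorem}[Capacity \cite{BHLM,GJ,Haussler}]\label{thm:cap}\leavevmode
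\begin{enumerate}[label=(\roman*)]
\item The functions computed by a fixed architecture with $w\ge2$ parameters and depth $L$ have pseudo-dimension $O(wL\log w)$ for ReLU, and $O(w^2)$ for RePU of a fixed power.
\item Let $0<\varepsilon\le M$. A class of $[-M,M]$-valued functions of pseudo-dimension $V\ge1$ can be covered by $(CM/\varepsilon)^{CV}$ balls of radius $\varepsilon$ in $L^2(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Covering]\label{lem:cover}
Let $\mathcal F$ be bounded in $L^q(\Omega)$ for some $q>2$, and let $\gamma>0$. For $n\ge2$, the set
\[
\{f\in\mathcal F:\ E(f,\Sigma_n^\theta)_{L^2(\Omega)}\le n^{-\gamma}\}
\]
can be covered by $\exp(Cn^{1+\theta}\log^2n)$ balls of radius $4n^{-\gamma}$ in $L^2(\Omega)$. Consequently,
\begin{equation}\label{eq:entropy}
\ex\big(E(\mathcal F,\Sigma_n^\theta)_{L^2(\Omega)}\big)\le(1+\theta)\,\ex\big(\varepsilon_n(\mathcal F)_{L^2(\Omega)}\big).
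\end{equation}
For $\theta=1$ the same holds for RePU networks.
\end{lemma}

\begin{proof}
Since $\int_{|f|>M}|f|^2\le M^{2-q}\norm f_{L^q}^q$, there is $M\sim n^{2\gamma/(q-2)}$, $M\ge1$, such that clipping to $[-M,M]$ moves each $f\in\mathcal F$ by at most $n^{-\gamma}$ in $L^2(\Omega)$. Clipping is $1$-Lipschitz, so each function in our set lies within $3n^{-\gamma}$ of a clipped network.

After neurons without outgoing weights are removed, a network with $n$ weights has at most $n$ hidden neurons. It therefore has $O(n)$ parameters and one of $\exp(O(n\log n))$ architectures. Each architecture has pseudo-dimension $O(n^{1+\theta}\log n)$, and clipping does not increase it. Theorem~\ref{thm:cap}(ii) with $\varepsilon=n^{-\gamma}$ gives the covering. If $\gamma$ is smaller than the left-hand side of \eqref{eq:entropy}, the covered set is all of $\mathcal F$ for large $n$. This proves \eqref{eq:entropy}.
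\end{proof}

\section{Smoothness Spaces and Fourier Coefficients}\label{sec:spaces}

\subsection{Widths and Type}
In this subsection all widths are taken in $H:=L^2(\Omega)$. Orthogonal projections are continuous, so $\delta_n\le d_n$. We will also use the following bound.

\begin{theorem}[{\cite[Theorem 4.1]{CDPW}}]\label{thm:CDPW}
A totally bounded subset $K$ of a Hilbert space satisfies $\delta_{26n}(K)\le3\varepsilon_n(K)$, and the maps $a$ and $\mathcal M$ can be taken Lipschitz for the Hilbert norm.
\end{theorem}

The type limits how much a continuous method can gain over a linear one. Comparisons of this kind for entropy numbers appear in \cite{GKS}. The use of low-dimensional faces of a cube to bound topological widths goes back to Stesin \cite{Stesin}.

\begin{proposition}[Linear and Continuous Widths]\label{prop:type}
If $Y$ has type $\tau$ and satisfies \ref{S1}, then
\[
d_{6k}(K)\lesssim k^{1/\tau-1/2}\,\delta_k(K),\qquad k\in\N .
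\]
In particular, $\kappa\le\mu\le\kappa+1/\tau-1/2$.
\end{proposition}

\begin{proof}
Put $n:=6k$. We may assume $d_n(K)>0$. Fix $0<w<d_n(K)$.

\emph{Step 1: nearly independent functions.} The supremum $v^*$ of the $n$-dimensional volume spanned in $H$ by $n$ elements of $K$ is finite and positive. Choose $f_1,\dots,f_n\in K$ spanning volume at least $v^*/2$. Let $V_i$ be the span of the $f_j$ with $j\ne i$. Some $f\in K$ has $\dist(f,V_i)>w$, and exchanging $f_i$ for $f$ can at most double the volume. Hence $\dist(f_i,V_i)\ge w/2$.

The Gram matrix $G$ of the $f_i$ satisfies $(G^{-1})_{ii}=\dist(f_i,V_i)^{-2}$, so $\operatorname{tr}G^{-1}\le24k/w^2$. Therefore the eigenvectors of $G$ with eigenvalue below $w^2/24$ span a space $Z\subset\R^n$ of dimension at most $k$. Writing $f_c:=\sum_ic_if_i$, we get
\begin{equation}\label{eq:gram}
\norm{f_c}_H^2\ge\frac{w^2}{24}\,|c|^2\qquad\text{for }c\perp Z .
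\end{equation}

\emph{Step 2: a cube.} Let $\lambda:=2C_Yn^{1/\tau}$. We claim that there are $I\subset\{1,\dots,n\}$ with $\#I=3k$ and an odd continuous map $s:[-1,1]^I\to\R^n$ such that
\begin{equation}\label{eq:cube}
s(x)_i=x_i\quad(i\in I),\qquad\norm{f_{s(x)}}_Y\le\lambda .
\end{equation}
For $\tau\le1$, take any $I$ and extend $x$ by zero.

For $\tau>1$, Markov's inequality shows that at least half of the vectors $c\in\{\pm1\}^n$ satisfy $\norm{f_c}_Y\le\lambda$. Since $2^{n-1}>\sum_{j<3k}\binom nj$, the Sauer--Shelah lemma \cite{Sauer} gives a set $I$ of size $3k$ such that each $\epsilon\in\{\pm1\}^I$ is the restriction of such a vector $c^\epsilon$. Put
\[
\tilde s(x):=\sum_{\epsilon\in\{\pm1\}^I}\Big(\prod_{i\in I}\frac{1+\epsilon_ix_i}2\Big)c^\epsilon,\qquad
s(x):=\frac{\tilde s(x)-\tilde s(-x)}2 .
\]
Then \eqref{eq:cube} holds, because $s(x)$ is a convex combination of the $\pm c^\epsilon$ and $Y$ is normed.

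\emph{Step 3: antipodal points.} The values of the polynomials of degree at most $2k$ at $3k$ distinct nodes form a subspace of $\R^I$ of dimension $2k+1$. Let $\mathbb S$ be its unit sphere. Each $u\in\mathbb S$ has at least $k$ nonzero coordinates. By compactness there is $t>0$ such that each $u\in\mathbb S$ has at least $k$ coordinates of modulus at least $t$. Define
\[
c(u):=s\big(\clip_{[-1,1]}(u/t)\big),\qquad v(u):=\lambda^{-1}f_{c(u)},
\]
with clipping in each coordinate. Both maps are odd and continuous, $v(u)\in K$, and $|c(u)|^2\ge k$.

Let $a:K\to\R^k$ be continuous and let $P_Z$ be the orthogonal projection onto $Z$. The map
\[
u\mapsto\big(a(v(u))-a(-v(u)),\ P_Zc(u)\big)
\]
is odd and continuous from a $2k$-sphere to a space of dimension at most $2k$. By the Borsuk--Ulam theorem it vanishes at some $u$. Any reconstruction $\mathcal M$ gives the same result for $v(u)$ and $-v(u)$, so its error is at least $\norm{v(u)}_H$. By \eqref{eq:gram}, this is at least $\lambda^{-1}w\sqrt{k/24}$. Let $w$ increase to $d_n(K)$.
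\end{proof}

\subsection{Localization}
Fix a real $\chi\in C_c^\infty((0,1)^d)$ with $\chi=1$ on $\Omega$. For $f\in Y$, let $g_f$ be the periodic extension of $\chi f$ from $Q_0:=[0,1]^d$. Then $g_f=f$ on $\Omega$.

On the torus, averaging over translations relates widths to Fourier coefficients, an idea due to Ismagilov \cite{Ism}. A general domain carries no action of the translation group. We deal with this through smooth multipliers of Hankel operators, as in Peller's theory \cite{Peller}.

\begin{lemma}[Fourier Coefficients]\label{lem:fourier}
Let $Y$ be a smoothness space and $1/2<\beta<\kappa+1/2$. Then, uniformly in $f\in K$,
\begin{equation}\label{eq:F}
\sum_{k\in\Z^d}|\hat g_f(k)|^{1/\beta}\le C,\qquad
|\hat g_f(k)|\le C_A\big(\log(2+|k|)\big)^{-A}\quad\text{for all }A>0,\ k\in\Z^d .
\end{equation}
\end{lemma}

\begin{proof}
For $k\ne0$ and $h=k/(2|k|^2)$ we have $2|\hat g_f(k)|\le\norm{g_f(\cdot+h)-g_f}_{L^1(\T^d)}$. The second bound thus follows from \ref{S1}--\ref{S3} and the smoothness of $\chi$.

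For the first bound, cover $Q_0$ by $m$ translates of $\Omega$, and partition it into subsets of these translates. Approximating separately on each part and using \ref{S2} gives $d_{mN}(K)_{L^2(Q_0)}\le\sqrt m\,d_N(K)_{L^2(\Omega)}$. Hence $d_N(K)_{L^2(Q_0)}\lesssim N^{-\gamma}$ for some $\gamma>\beta-1/2$.

For $z\in\{0,1\}^d$, let $H_z$ be the integral operator on complex $L^2(Q_0)$ with kernel $f(x+y-z)$. For each $y$, the function $f(\cdot+y-z)$ belongs to $K$. If $P_V$ is the orthogonal projection onto an $N$-dimensional space $V$, the singular values $s_j$ of $H_z$ satisfy
\[
Ns_{2N}^2\le\sum_{j>N}s_j^2\le\norm{(\mathrm{Id}-P_V)H_z}_{\rm HS}^2=\int_{Q_0}\dist\big(f(\cdot+y-z),V\big)^2\,dy .
\]
Thus $s_j\lesssim j^{-\gamma-1/2}$. So $H_z$ is bounded in the Schatten class $\mathcal S_{1/\beta}$, uniformly in $f\in K$.

Let $\mathcal H$ be the operator on $L^2(Q_0)$ with kernel $g_f(x+y)$. It maps $e_{-k}$ to $\hat g_f(k)e_k$, so its singular values are the numbers $|\hat g_f(k)|$. For $x,y\in Q_0$,
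\[
g_f(x+y)=\sum_{z\in\{0,1\}^d}\chi(x+y-z)\,f(x+y-z).
\]
On $[-1,2]^d$ we can write $\chi(t)=\sum_{l\in\Z^d}b_le^{\pi\ii l\cdot t/2}$ with rapidly decreasing $b_l$. If $U_l$ denotes multiplication by $e^{\pi\ii l\cdot x/2}$, which is unitary, then
\[
\mathcal H=\sum_z\sum_lb_l\,e^{-\pi\ii l\cdot z/2}\,U_lH_zU_l .
\]
The quasi-norm of $\mathcal S_{1/\beta}$, raised to the power $\min\{1,1/\beta\}$, is subadditive \cite{McC}. Hence $\mathcal H$ is bounded in $\mathcal S_{1/\beta}$, which is the first bound in \eqref{eq:F}.
\end{proof}

\section{Optimal ReLU Approximation of Smoothness Spaces}\label{sec:optimal}
We begin with the cost of a trigonometric sum with arbitrary frequencies. The construction places several terms in one number by the Chinese remainder theorem, a device borrowed from batched homomorphic encryption \cite{SV,Cheon}. The median over shifted grids in its last step is taken from \cite{LSYZ,Siegel}.

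\begin{lemma}[Trigonometric Sums]\label{lem:trig}
Let $T=\re\sum_kc_ke_k$ have at most $N$ terms, all with $\norm k_\infty\le R$, where $R\in\N$. Let $0<\varepsilon\le1/2$, let $1\le S\le N$ be an integer, and put $\Lambda:=\log(2NR/\varepsilon)$. There is a ReLU network $\Phi$ with
\[
\sup_\Omega|T-\Phi|\le\varepsilon\sum_k|c_k|
\]
that has $O((N/S+S)\Lambda^3)$ weights and depth $O(S\Lambda^3)$. The constants depend only on $d$.
\end{lemma}

\begin{proof}
We may assume $\sum_k|c_k|=1/8$. Add zero terms and index all terms by pairs $(j,s)$ with $1\le j\le G:=\lceil N/S\rceil$ and $1\le s\le S$. There are at most $2N$ of them.

Choose an integer $2\le\ell=O(\Lambda)$ with $2\pi dR2^{-\ell}\le\varepsilon/2$. Then
\begin{equation}\label{eq:lip}
|T(x)-T(y)|\le\varepsilon/16\qquad\text{if }\norm{x-y}_\infty\le2^{-\ell}.
\end{equation}
A grid point $y\in2^{-\ell}\Z^d\cap[0,1)^d$ is given by $m:=d\ell$ digits $b=(b_1,\dots,b_m)$, and it depends linearly on them. Hence
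\[
T(y)=\re\sum_{j,s}c_{j,s}\prod_{l=1}^m\omega_{j,s,l}^{\,b_l}\qquad\text{with }|\omega_{j,s,l}|=1 .
\]

\emph{Step 1: rounding.} Choose an integer $B=O(\Lambda)$ with $(m+4N)2^{-B}\le\varepsilon/16$, and put $P:=2^{B(m+1)}$. Let $P_s$ be the $(P+s)$-th prime, so that $P<P_s\le(P+S)^2$. Let $a_{j,s}$ be a Gaussian integer nearest to $P_s2^{-Bm}c_{j,s}$. For $\xi\in\{0,1\}$, let $a_{j,s,l}(\xi)$ be a Gaussian integer nearest to $2^B\omega_{j,s,l}^{\,\xi}$. Define
\[
\widetilde T(b):=\re\sum_{j,s}\frac{a_{j,s}}{P_s}\prod_{l=1}^ma_{j,s,l}(b_l).
\]
We have $|2^{Bm}a_{j,s}/P_s-c_{j,s}|\le2^{-B}$. The product $\prod_l2^{-B}a_{j,s,l}(b_l)$ differs from $\prod_l\omega_{j,s,l}^{b_l}$ by at most $(1+2^{-B})^m-1\le2m2^{-B}\le1$. Summing over all terms,
\begin{equation}\label{eq:round}
|\widetilde T(b)-T(y)|\le(4N+m)2^{-B}\le\varepsilon/16,\qquad|\widetilde T(b)|\le1/4 .
\end{equation}

\emph{Step 2: packing.} By the Chinese remainder theorem there are Gaussian integers $A_{j,l}(\xi)$, with real and imaginary parts in $[0,P_1\cdots P_S)$, such that
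\[
A_{j,l}(\xi)\equiv a_{j,s,l}(\xi)\pmod{P_s\Z[\ii]},\qquad1\le s\le S .
\]
Put
\[
Z(b):=\re\sum_{j=1}^G\Big(\sum_{s=1}^S\frac{a_{j,s}}{P_s}\Big)\prod_{l=1}^mA_{j,l}(b_l).
\]
For each $s$, the product $\prod_lA_{j,l}(b_l)$ is congruent to $\prod_la_{j,s,l}(b_l)$ modulo $P_s$. Therefore $Z(b)-\widetilde T(b)\in\Z$. Moreover $|a_{j,s}|\le P_s$, so $|Z(b)|\le2N(2P_1\cdots P_S)^m$. As $\log P_s=O(\Lambda^2)$, there is an integer $D=O(S\Lambda^3)$ with $|Z(b)|+1\le2^{D-1}$ for all $b$.

\emph{Step 3: evaluation from the digits.} The inner sums in $Z(b)$ are constants. Identify $\mathbb C$ with $\R^2$. Each of the $G$ products is built up by $m$ updates
\[
z\mapsto A_{j,l}(0)z+b_l\big(A_{j,l}(1)-A_{j,l}(0)\big)z .
\]
By \eqref{eq:gate}, each update takes $O(1)$ weights and layers. Running the products in parallel and carrying the digits along, we compute $Z(b)$ with $O(Gm+m^2)$ weights and depth $O(m)$.

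The number $t:=2^{-D}(Z(b)+2^{D-1}+\frac12)$ lies in $[0,1)$. The fractional part of $2^Dt$ is $\widetilde T(b)+\frac12\in[\frac14,\frac34]$. Lemma~\ref{lem:digits} with $\eta=1/4$ thus recovers $\widetilde T(b)$ with $O(D)$ further weights and layers.

\emph{Step 4: real inputs.} Let $\eta:=1/(2d+1)$. For $x\in\Omega$ and $0\le i\le2d$, apply Lemma~\ref{lem:digits} with $\ell$ digits to each coordinate of $x+i\eta2^{-\ell}(1,\dots,1)\in[0,1)^d$. Feed the results into the network of Step 3.

For each coordinate, the hypothesis of Lemma~\ref{lem:digits} fails for exactly one $i$. So for at least $d+1$ values of $i$ we obtain the digits of a grid point $y$ with $\norm{x-y}_\infty\le2^{-\ell}$. By \eqref{eq:lip} and \eqref{eq:round}, the corresponding outputs are within $\varepsilon/8$ of $T(x)$. The same is then true of the median of all $2d+1$ outputs. The network has $O(Gm+m^2+D)$ weights and depth $O(m+D)$.
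\end{proof}

Lemma~\ref{lem:trig} alone does not suffice. If $1-1/p<\beta<1$ and $2<p<\infty$, then $N$-term trigonometric sums do not in general approximate functions satisfying \eqref{eq:F} in $L^p$ with exponent $\beta-1/2$; see \cite{Bel}. Networks do reach this exponent. We combine random sampling of Fourier terms, as in \cite{DT}, with soft thresholding \cite{Donoho}, applied to function values rather than to coefficients.

\begin{lemma}[Direct Estimates]\label{lem:direct}
Let $2\le p\le\infty$, $\beta>1-1/p$ and $0<\theta\le1$. Let $\mathcal G$ be a set of real functions on $\T^d$ whose Fourier coefficients satisfy both bounds in \eqref{eq:F} uniformly. Then $\mathcal G$ is bounded in $L^p(\T^d)$, and
\[
E(\mathcal G,\Sigma_n^\theta)_{L^p(\Omega)}\lesssim n^{-\gamma}\qquad\text{for every }\gamma<(1+\theta)(\beta-1/2).
\]
\end{lemma}

\begin{proof}
We may assume that the constant $C$ in \eqref{eq:F} is $1$. Order the Fourier terms of $g\in\mathcal G$ by decreasing modulus. The $i$-th coefficient then has modulus at most $i^{-\beta}$.

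\emph{Step 1: blocks.} Fix $N\in\N$ and put $M_j:=2^{j-1}N$. Let $g_0$ be the real part of the sum of the first $N$ terms. For $j\ge1$, let $g_j$ be the real part of the sum of the terms with rank in $(M_j,2M_j]$. The moduli of the coefficients in this block sum to at most $M_j^{1-\beta}$. With $\beta_p:=\beta-1+1/p>0$, we get
\begin{equation}\label{eq:blocks}
\norm{g_j}_{L^2}\le M_j^{1/2-\beta},\qquad\norm{g_j}_{L^\infty}\le M_j^{1-\beta},\qquad\norm{g_j}_{L^p}\le M_j^{-\beta_p}.
\end{equation}
Taking $N=1$ shows that $\mathcal G$ is bounded in $L^p$.

Now let $N\ge2$ and $C_1:=(\beta-1/2)/\beta_p\ge1$. Let $J\ge0$ be the least integer with $2^JN\ge N^{C_1}$. Then $J=O(\log N)$ and $\sum_{j>J}\norm{g_j}_{L^p}\lesssim N^{1/2-\beta}$.

From $g_0,\dots,g_J$ delete all terms whose coefficient has modulus below $N^{-C_1-\beta}$. This causes a uniform error of at most $2N^{-\beta}$ and preserves \eqref{eq:blocks}. By the second bound in \eqref{eq:F}, the remaining frequencies satisfy $\norm k_\infty\le R$ for an integer $R\ge1$, independent of $g$, with $\log R\le N^{o(1)}$. Put $\varepsilon:=N^{-\beta-1}$. Then $\Lambda:=\log(2NR/\varepsilon)=N^{o(1)}$.

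\emph{Step 2: sampling.} Let $1\le j\le J$. Write $g_j=\re\sum_kc_ke_k$ and $w:=\sum_k|c_k|\le M_j^{1-\beta}$; empty blocks are ignored. Draw $N$ frequencies independently with probabilities $|c_k|/w$. Let $T_j$ be the average of the corresponding functions $w\re(c_ke_k/|c_k|)$. Then $\mathbb E\,T_j=g_j$.

Apply Hoeffding's inequality at the $(NR)^d$ points of the grid of mesh $1/(NR)$. Both $g_j$ and $T_j$ are Lipschitz with constant $O(Rw)$. Hence some realization satisfies $\norm{g_j-T_j}_{L^\infty}\lesssim w\sqrt{\Lambda/N}$.

Fix $1\le S\le N$. Lemma~\ref{lem:trig}, applied to $T_j$, gives a network $\Phi_j$ with
\[
\sup_\Omega|g_j-\Phi_j|\le t_j:=CM_j^{1-\beta}\sqrt{\Lambda/N}.
\]
Applied to $g_0$, it gives a network $\Phi_0$ with $\sup_\Omega|g_0-\Phi_0|\le N^{-\beta}$.

\emph{Step 3: thresholding.} Put $\Psi_j:=\rho(\Phi_j-t_j)-\rho(-\Phi_j-t_j)$. At each point of $\Omega$, the value of $\Psi_j$ lies between $0$ and that of $g_j$, and it is within $t_j$ of $\Phi_j$. Therefore
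\[
|g_j-\Psi_j|\le\min\{|g_j|,2t_j\}\qquad\text{on }\Omega .
\]
Together with \eqref{eq:blocks}, this yields
\[
\norm{g_j-\Psi_j}_{L^p(\Omega)}\le\norm{g_j}_{L^2}^{2/p}(2t_j)^{1-2/p}\lesssim M_j^{-\beta_p}\Big(\frac\Lambda N\Big)^{1/2-1/p}.
\]
Since $\beta_p>0$, these bounds form a geometric series. The network $\Phi:=\Phi_0+\sum_{j=1}^J\Psi_j$ thus satisfies
\[
\norm{g-\Phi}_{L^p(\Omega)}\lesssim N^{1/2-\beta}\Lambda^{1/2}.
\]
It has $O((J+1)(N/S+S)\Lambda^3)$ weights and depth $O(S\Lambda^3)$.

\emph{Step 4: parameters.} For a small $\eta>0$, take $S:=\lceil n^{\theta-\eta}\rceil$ and $N:=\lfloor n^{1+\theta-2\eta}\rfloor$. As $(J+1)\Lambda^3=n^{o(1)}$, we have $\Phi\in\Sigma_n^\theta$ for all large $n$, uniformly in $g$. The error is at most $n^{-(1+\theta-2\eta)(\beta-1/2)+o(1)}$, and $\eta$ is arbitrary. For the finitely many remaining $n$, use the zero network.
\end{proof}

We can now place the network exponent between the two width exponents. No assumption on the type is needed for this.

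\begin{theorem}[Rates]\label{thm:rates}
Let $Y$ be a smoothness space, $2\le p\le\infty$, $0<\theta\le1$ and $\kappa>1/2-1/p$. Then $Y\hookrightarrow L^p(\Omega)$ and
\[
(1+\theta)\,\kappa\le\nu_p^\theta\le(1+\theta)\,\mu .
\]
In particular, $Y\hookrightarrow A^\gamma_\infty(L^p(\Omega),\Sigma^\theta)$ for all $0<\gamma<(1+\theta)\kappa$. For $\theta=1$ the same holds for RePU networks.
\end{theorem}

\begin{proof}
Let $1-1/p<\beta<\kappa+1/2$. By Lemma~\ref{lem:fourier}, the set $\{g_f:f\in K\}$ satisfies the hypotheses of Lemma~\ref{lem:direct}. Since $g_f=f$ on $\Omega$, we obtain the embedding and $\nu_p^\theta\ge(1+\theta)(\beta-1/2)$. Let $\beta$ increase to $\kappa+1/2$.

As $\beta>1/2$, there is $q>2$ with $\beta>1-1/q$. By Lemma~\ref{lem:direct}, $K$ is bounded in $L^q(\Omega)$. Lemma~\ref{lem:cover} and Theorem~\ref{thm:CDPW} now give
\[
\nu_p^\theta\le\nu_2^\theta\le(1+\theta)\ex\big(\varepsilon_n(K)_{L^2(\Omega)}\big)\le(1+\theta)\mu .
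\]
For RePU networks, the lower bound transfers as explained in Section~\ref{sec:prelim}, and Lemma~\ref{lem:cover} gives the upper bound.
\end{proof}

The next theorem shows that all finite positive exponents allowed by Proposition~\ref{prop:type} and Theorem~\ref{thm:rates} occur. The examples use a Besov space whose Fourier coefficients are multiplied by random signs. This operation preserves translation invariance, type and the widths in $L^2(\T^d)$, but it destroys spatial localization.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $0<\tau\le2$ and
\[
0<\kappa_0\le\sigma\le\mu_0\le\kappa_0+\frac1\tau-\frac12<\infty .
\]
There is a smoothness space of type $\tau$ with $\kappa=\kappa_0$ and $\mu=\mu_0$ such that
\[
\nu_p^\theta=(1+\theta)\,\sigma
\]
for all $0<\theta\le1$ and all $2\le p\le\infty$ with $\kappa_0>1/2-1/p$. For $\theta=1$ this also holds for RePU networks of every power.
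\end{theorem}

\begin{proof}
Define $t\in[\tau,2]$ by $1/t=\mu_0-\kappa_0+1/2$. We construct a space of type $t$, consisting of real functions on $\T^d$.

\emph{Step 1: the space.} Let $Y_1$ be the space with quasi-norm
\[
\norm f_{Y_1}:=\Big(\sum_k(1+|k|)^{d\kappa_0t}\,|\hat f(k)|^t\Big)^{1/t}.
\]
Put $\alpha:=d(\sigma+1/t-1/2)\ge d\mu_0$. Let $\mathcal B:=B^\alpha_t(L^t(\T^d))$, with the Littlewood--Paley quasi-norm $(\sum_{j\ge0}2^{j\alpha t}\norm{\Delta_jf}_{L^t}^t)^{1/t}$. We use two classical facts: $\mathcal B$ embeds in the Sobolev space $H^{d\sigma}(\T^d)$ \cite{ST}, and the entropy numbers of its unit ball in $L^2$ are $O(n^{-\alpha/d})$ \cite[Section~3.3]{ET}.

For signs $\epsilon_k=\epsilon_{-k}\in\{\pm1\}$, to be chosen in Step 4, let $U$ be the Fourier multiplier with symbol $(\epsilon_k)$. It commutes with translations and is an isometry of every $H^s(\T^d)$. Put $Y_2:=U\mathcal B$ with $\norm{Uf}_{Y_2}:=\norm f_{\mathcal B}$, and
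\[
Y:=Y_1+Y_2,\qquad\norm f_Y:=\inf_{f=f_1+f_2}\big(\norm{f_1}_{Y_1}^t+\norm{f_2}_{Y_2}^t\big)^{1/t}.
\]
The spaces $Y_1$ and $Y_2$ are isometric to subspaces of $L^t$-spaces, so they have type $t$, and so does $Y$. Also, $Y$ is translation invariant and embeds in $H^{d\kappa_0}(\T^d)$. It is therefore a smoothness space. The unit balls satisfy $K_1\cup K_2\subset K\subset2K_1+2K_2$.

\emph{Step 2: direct estimates.} By H\"older's inequality, the functions in $K_1$ satisfy \eqref{eq:F} for all $1/2<\beta<\kappa_0+1/t=\mu_0+1/2$. Those in $K_2$ satisfy it for all $1/2<\beta<\sigma+1/2$. Lemma~\ref{lem:direct} gives $\nu_p^\theta\ge(1+\theta)\sigma$ for the stated $p$.

Applied to $K_1$ alone, Lemma~\ref{lem:direct} and \eqref{eq:entropy} show that $K_1$ has entropy exponent at least $\mu_0$ in $L^2(\Omega)$. The same holds for $K_2$, because $U$ is an isometry and $\alpha/d\ge\mu_0$. Hence it holds for $K$, and Theorem~\ref{thm:CDPW} yields $\mu\ge\mu_0$.

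\emph{Step 3: the widths.} Choose $q_0\in\N$ such that $\Omega$ contains an axis-parallel cube $Q$ of side $1/q_0$. For large $j$, put
\[
\Gamma_j:=\{k\in q_0\Z^d:\ k_1>0,\ 2^j\le|k|<2^{j+1}\},\qquad N_j:=\#\Gamma_j\sim2^{jd}.
\]
The functions $\cos(2\pi k\cdot x)$, $k\in\Gamma_j$, are orthogonal in $L^2(Q)$ and have squared norm $|Q|/2$. Their multiples by $cN_j^{-\kappa_0}$ lie in $K_1$. For any subspace of dimension at most $N_j/2$, one of $N_j$ orthonormal vectors is at distance at least $1/\sqrt2$ from it. Hence $d_{\lfloor N_j/2\rfloor}(K)\gtrsim N_j^{-\kappa_0}$, so $\kappa\le\kappa_0$. By Proposition~\ref{prop:type},
\[
\mu_0\le\mu\le\kappa+\frac1t-\frac12\le\kappa_0+\frac1t-\frac12=\mu_0 .
\]
Thus $\mu=\mu_0$ and $\kappa=\kappa_0$, for every choice of signs.

\emph{Step 4: a hard function.} Take an even $\psi\in C_c^\infty(\R^d\setminus\{0\})$ with $\psi\ge0$ and $\psi(\xi)=1$ for $1\le|\xi|\le2$. Put $\psi_j:=\sum_k\psi(2^{-j}k)e_k$. By Poisson summation,
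\[
\norm{\psi_j}_{\mathcal B}\lesssim2^{j(\alpha+d-d/t)}=2^{jd(\sigma+1/2)}.
\]
With $b:=2/\min\{t,1\}$, it follows that
\[
f_0:=\sum_{j\ge1}j^{-b}\,2^{-jd(\sigma+1/2)}\,\psi_j\in\mathcal B,\qquad
\hat f_0(k)\gtrsim j^{-b}N_j^{-\sigma-1/2}\quad(k\in\Gamma_j).
\]
Choose the signs independently and uniformly, subject to $\epsilon_k=\epsilon_{-k}$. All realizations of $Uf_0$ lie in a bounded subset of $H^{d\sigma}$, hence of $L^q$ for some $q>2$.

Fix the signs outside $\pm\Gamma_j$. By orthogonality on $Q$, two choices that differ at $N_j/4$ or more points of $\Gamma_j$ give functions at distance more than $2r_j$ in $L^2(\Omega)$, where $r_j:=cj^{-b}N_j^{-\sigma}$. So the choices for which $Uf_0$ lies in a given ball of radius $r_j$ are contained in one Hamming ball of radius $N_j/4$. By Hoeffding's inequality, every ball of radius $r_j$ contains $Uf_0$ with probability at most $e^{-N_j/8}$.

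Let $\gamma>(1+\theta)\sigma$. Choose $\zeta$ with $\sigma/\gamma<\zeta<1/(1+\theta)$, and put $n_j:=\lceil N_j^\zeta\rceil$. For large $j$ we have $4n_j^{-\gamma}\le r_j$, so Lemma~\ref{lem:cover} gives
\[
\mathbb P\Big(E(Uf_0,\Sigma_{n_j}^\theta)_{L^2(\Omega)}\le n_j^{-\gamma}\Big)\le\exp\big(Cn_j^{1+\theta}\log^2n_j-N_j/8\big).
\]
The right-hand side is summable. By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. We fix signs for which this holds for all rational $\theta$ and $\gamma$, and, with $\theta=1$, for all RePU powers. Since $Uf_0\in Y$, we obtain $\nu_p^\theta\le\nu_2^\theta\le(1+\theta)\sigma$ for rational $\theta$. Monotonicity in $\theta$ gives the bound for all $\theta$.
\end{proof}

\begin{proof}[Proof of Main Result~\ref{main} and Corollary~\ref{cor:opt}]
By Proposition~\ref{prop:type} and \eqref{eq:line}, $\kappa\ge\mu-1/\tau+1/2>1/2-1/p$. Theorem~\ref{thm:rates} then gives the embedding and \eqref{eq:main}. For the converse, apply Theorem~\ref{thm:sharp} with $\mu_0=\mu$, $\kappa_0=\mu-1/\tau+1/2$ and any $\sigma\in[\kappa_0,\mu]$.

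The condition of the corollary is equivalent to $(1+\theta)(\mu-1/\tau+1/2)\ge\mu$. If it holds, then \eqref{eq:line} holds for $p=2$, and \eqref{eq:main} gives both assertions. If it fails, choose $\kappa_0=\sigma>0$ with $\mu-1/\tau+1/2\le\sigma<\mu/(1+\theta)$. Theorem~\ref{thm:sharp} with $\mu_0=\mu$ provides a space with $\nu_2^\theta<\mu$.
\end{proof}

\begin{remark}[Necessity of the Assumptions]\label{rem:nec}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \emph{The critical line.} Let $p>2$ and $1/\tau-1/2<\mu\le1/\tau-1/p$. Consider the periodic space with quasi-norm
\[
\Big(\sum_{j\ge0}(1+j)^{-\tau}2^{jd\mu\tau}\norm{\Delta_jf}_{L^\tau}^\tau\Big)^{1/\tau}.
\]
It has type $\tau$ and lies between $B^{d\mu}_\tau(L^\tau)$ and every $B^{\alpha}_\tau(L^\tau)$ with $\alpha<d\mu$. So it is a smoothness space with width exponent $\mu$. A translate of $\psi_j$ centered in $\Omega$ has quasi-norm $O(j^{-1}2^{jd(1-1/p)})$, while its norm in $L^p(\Omega)$ is of order $2^{jd(1-1/p)}$. Thus even the embedding into $L^p(\Omega)$ can fail on and below the line. For $p=2$, the lower bound in \eqref{eq:main} tends to zero at the line.

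\item \emph{Translation invariance.} The one-dimensional space spanned by $Uf_0$ satisfies \ref{S1} and \ref{S3} and has $\kappa=\mu=\infty$. Its network exponent is at most $2\sigma$, which can be arbitrarily small.

\item \emph{Regularity.} It is not enough to require \ref{S3} for a single $A$. For $d=1$, take the real periodic functions with spectrum in $\{\pm2^{2^j}:j\in\N\}$, normed by $(\sum_j4^{Aj}|\hat f(2^{2^j})|^2)^{1/2}$. This Hilbert space satisfies \ref{S1}, \ref{S2} and the bound in \ref{S3} for this $A$, and its widths decay exponentially. A univariate ReLU network with $n$ weights has at most $2^n$ affine pieces, since each neuron at most doubles their number; compare \cite{Tel}. For large $n$ and the least $j$ with $2^j\ge2n$, its error on $2^{-Aj}\cos(2\pi2^{2^j}x)$ is therefore at least of order $n^{-A}$. Hence $\nu_2^1\le A$, although $\kappa=\infty$.
\end{enumerate}
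\end{remark}

\end{document}
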